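\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xmin}{x^{\star}}
\newcommand{\dy}{\delta_y}
\newcommand{\dA}{\delta_A}
\newcommand{\Dy}{\Delta_y}
\newcommand{\DA}{\Delta_A}
\newcommand{\FS}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A separation approach to the robustness of\\
sparse linear regression with quantized data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cerone, Fosson and Regruto state a coherence-based robustness theorem for a
linear program that recovers a sparse vector from quantized predictors and
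measurements. We show that this theorem is false as stated, for two independent
reasons. We correct both points and prove the corrected theorem by summing one
scalar inequality over the coordinates, with no cone constraint and no dual
program. The proof gains a factor of order $\sqrt{k}$, where $k$ is the
sparsity. It also gives the original constants under the two premises that the
original argument uses without justification.
\end{abstract}

\section{Introduction}\label{sec:intro}
A sparse solution of an underdetermined system $Ax=y$ can often be found by
minimizing the $\ell_1$-norm. A classical sufficient condition is that the
columns of $A$ be weakly correlated. For unit columns with mutual coherence
$\mu$, a vector with $k$ non-zero components is recovered if $(2k-1)\mu<1$, see,
e.g., \cite{fuc04} and \cite[Chapter 5]{fou13}. Stability under noise bounded in
the $\ell_\infty$-norm is studied in \cite{don06}. For noise bounded in the
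$\ell_2$-norm, the same threshold is shown to be sufficient and sharp in
\cite{cai10}.

When data are quantized, $A$ is uncertain too. Rosenbaum and Tsybakov
\cite{ros10,ros13} handle entrywise errors in $A$ by letting the tolerance on
the residual grow with $\|x\|_1$. Cerone, Fosson and Regruto \cite{cer19} derive
a linear programming (LP) problem of this type for non-negative signals, and
return to bounded perturbations in \cite{fos20}. The main result of
\cite{cer19}, Theorem 1, bounds the $\ell_1$ error of this LP. Its proof relaxes
the error analysis to an auxiliary LP, passes to the dual, and refers to
\cite{don06} for the remaining computation.

The shortest route to bounds of this kind that we know has three steps, see
\cite[(10)--(11)]{ros13}, which draws on \cite{gau11}. First, optimality
confines the error to a cone, where at least half of its $\ell_1$-norm is on the
support of the signal. Second, coherence bounds each component of the error in
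terms of the residual and of the $\ell_1$-norm of the error. Third, the two
bounds are combined and the error term is absorbed in the left-hand side.

The purpose of this paper is a simpler proof. However, \cite[Theorem 1]{cer19}
cannot be proved as stated, because it is false: its bound ignores the size of
the signal, and its hypotheses allow arbitrarily short columns. We give a
counterexample for each defect and prove the theorem with both corrected. We
also prove the bound with unchanged constants under the premises of the original
proof. Both results follow from one observation: the sum of the columns whose
coefficients are underestimated separates those columns from all the others.

Section \ref{sec:ps} fixes the setting and Section \ref{sec:lp} derives the LP.
Section \ref{sec:ar} contains the disproof and the robustness theorems. Section
\ref{sec:nr} presents explicit instances, and Section \ref{sec:con} concludes.

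\section{Problem statement}\label{sec:ps}
Let $\alpha\in\R^n$ have $k\geq1$ non-zero components, and let $A\in\R^{m,n}$
with $m<n$. We observe
\[
Q=A+\dA,\qquad q=A\alpha+\dy,\qquad
\|\dA\|_\infty\leq\DA,\qquad \|\dy\|_\infty\leq\Dy,
\]
where $\DA,\Dy>0$ are known and $\|\cdot\|_\infty$ is the largest absolute value
of an entry. In \cite{cer19}, $Q$ and $q$ are denoted by $\mathcal{Q}(A)$ and
$\mathcal{Q}(y)$. We write $B_j$ for the $j$-th column of a matrix $B$, $\one_n$
for the all-ones vector, and $\succeq$ for the entrywise order. The following
problem and assumption are those of \cite{cer19}.

\begin{problem}\label{prob}
Minimize $\|x\|_1$ over the $x$ that satisfy $(Q-E)x=q-e$ for some $E$ and $e$
with $\|E\|_\infty\leq\DA$ and $\|e\|_\infty\leq\Dy$.
\end{problem}

\begin{assumption}\label{ass}
The signal and the candidate solutions are non-negative: $\alpha\succeq0$ and
$x\succeq0$.
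\end{assumption}

\section{A linear programming approach}\label{sec:lp}
We recall the LP of \cite[Result 1]{cer19}, with a direct derivation.

\begin{result}\label{res:lp}
Under Assumption \ref{ass}, Problem \ref{prob} is the LP
\begin{equation}\label{lp}
\min_{x\succeq0}\|x\|_1\quad\text{s.t.}\quad
\|Qx-q\|_\infty\leq\Dy+\DA\one_n^Tx .
\end{equation}
\end{result}
\begin{proof}
The constraint of Problem \ref{prob} reads $Qx-q=Ex-e$. As $E$ and $e$ vary, the
entries of $Ex-e$ range independently over the closed interval with center $0$
and radius $\Dy+\DA\one_n^Tx$.
\end{proof}

Since $\alpha$ is feasible, \eqref{lp} has a solution. Every solution $\xmin$
satisfies $\|\xmin\|_1\leq\|\alpha\|_1$, and therefore
\begin{equation}\label{tube}
\|Q(\xmin-\alpha)\|_\infty\leq\|Q\xmin-q\|_\infty+\|Q\alpha-q\|_\infty\leq2\eps,
\qquad \eps:=\Dy+\DA\|\alpha\|_1 .
\end{equation}

\section{Analysis of robustness}\label{sec:ar}
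Let $\rho>0$ be an upper bound on the norms $\|Q_j\|_2$, and set
\[
\mu:=\max_{j\neq h}|Q_j^TQ_h|,\qquad \sigma:=\min_j\|Q_j\|_2 .
\]
Given $T>0$, \cite[Theorem 1]{cer19} asserts that $\|\xmin-\alpha\|_1<T$
whenever
\begin{equation}\label{side}
2(\DA+\rho)^2<2-\mu-\rho^2
\end{equation}
and
\begin{equation}\label{cond}
k\leq\frac12\,
\frac{2-\rho^2+\mu}{\mu+\DA^2+2\DA\rho+(\rho\sqrt m+\DA m)\,2\Dy/T}.
\end{equation}
The next result disproves this assertion.

\begin{result}\label{res:false}
For any $Q$ and any $\alpha\succeq0$, if $\dA=0$ and $\dy=0$, then every
solution of \eqref{lp} satisfies
\[
\|\xmin-\alpha\|_1\geq\frac{\DA}{\rho+\DA}\|\alpha\|_1 .
\]
\end{result}
\begin{proof}
The vector $x=\rho\alpha/(\rho+\DA)$ is feasible, because
\[
\|Qx-q\|_\infty=\frac{\DA}{\rho+\DA}\|Q\alpha\|_\infty
\leq\frac{\DA\rho}{\rho+\DA}\|\alpha\|_1=\DA\one_n^Tx .
\]
Hence $\|\xmin-\alpha\|_1\geq\|\alpha\|_1-\|\xmin\|_1\geq\|\alpha\|_1-\|x\|_1$,
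which is the stated bound.
\end{proof}

Conditions \eqref{side} and \eqref{cond} are unaffected by scaling $\alpha$.
Thus, for \emph{every} choice of $Q,\rho,k,\DA,\Dy,T$ that satisfies them, the
asserted bound fails for a large enough signal. Such choices exist, see Section
\ref{sec:nr}. There we also show that the term $2-\rho^2$ in \eqref{cond} is a
second, independent obstruction.

We now turn to what is true. The following result is the whole argument.

\begin{result}\label{res:sep}
Let $B\in\R^{m,n}$ satisfy $\|B_j\|_2^2\geq\lambda$ for all $j$ and
$|B_j^TB_h|\leq\nu$ for all $j\neq h$, with $\gamma:=\lambda-(2k-1)\nu>0$. Let
$x\succeq0$, $\|x\|_1\leq\|\alpha\|_1$, and $w:=x-\alpha$. Then there is a sum
$u$ of at most $k$ distinct columns of $B$ such that
\begin{equation}\label{key}
\gamma\|w\|_1\leq-2u^TBw\leq2\sqrt m\,\|u\|_2\|Bw\|_\infty .
\end{equation}
\end{result}
\begin{proof}
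Let $u$ be the sum of the columns $B_j$ with $w_j<0$. There are at most $k$ of
them, since $w_j<0$ forces $\alpha_j>0$. Thus $u^TB_h\geq\lambda-(k-1)\nu$ if
$w_h<0$, and $u^TB_h\leq k\nu$ if $w_h\geq0$. In both cases,
\[
\gamma|w_h|\leq(\lambda+\nu-2u^TB_h)\,w_h .
\]
Sum over $h$. Since $\lambda+\nu>0$ and $\sum_hw_h\leq0$, we get the first
inequality in \eqref{key}. The second is Cauchy--Schwarz.
\end{proof}

\begin{theorem}\label{th:main}
If $(2k-1)\mu<\sigma^2$, then every solution of \eqref{lp} satisfies
\begin{equation}\label{bound}
\|\xmin-\alpha\|_1\leq
\frac{4\sqrt{mk\,\big(\rho^2+(k-1)\mu\big)}}{\sigma^2-(2k-1)\mu}\;\eps .
\end{equation}
In particular, $\|\xmin-\alpha\|_1<T$ whenever \eqref{cond} holds with
$\sigma^2$ in place of $2-\rho^2$ and $\eps$ in place of $\Dy$. Condition
\eqref{side} is not needed.
\end{theorem}
\begin{proof}
Apply \eqref{key} with $B=Q$, $\lambda=\sigma^2$, $\nu=\mu$, and $x=\xmin$.
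Expanding the square gives $\|u\|_2^2\leq k\rho^2+k(k-1)\mu$, so \eqref{tube}
yields \eqref{bound}. The corrected condition \eqref{cond} implies
$\gamma>4k\rho\sqrt m\,\eps/T>0$. As $\mu\leq\rho^2$, the right-hand side of
\eqref{bound} is then at most $4k\rho\sqrt m\,\eps/\gamma<T$.
\end{proof}

Under the hypothesis of Theorem \ref{th:main}, we have
$\rho^2+(k-1)\mu<\frac32\rho^2$. Hence the numerator in \eqref{bound} grows as
$\sqrt k$, whereas solving \eqref{cond} for $T$ gives a numerator linear in $k$.

The original constants can be recovered as well. The proof in \cite{cer19} rests
on two premises that do not follow from the hypotheses. First, it takes the
feasible set to be
\[
\FS:=\{x:\ \|Ax-q\|_\infty\leq\Dy\},
\]
which depends on the unknown $A$ and is not the feasible set of \eqref{lp}.
Second, it uses the entrywise estimate
\begin{equation}\label{gram}
|A^TA-I_n|\preceq(\mu+\DA^2+2\DA\rho)\one_n\one_n^T+(\rho^2-\mu-1)I_n .
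\end{equation}
This estimate is valid, for example, if $A$ has unit columns and the columns of
$\dA$ have $\ell_2$-norm at most $\DA$. Its diagonal forces $\rho+\DA\geq1$,
which is incompatible with \eqref{side}, so \eqref{side} has to be dropped.

\begin{theorem}\label{th:orig}
Assume \eqref{gram}.
\begin{enumerate}
\item[(a)] If \eqref{cond} holds, then every minimizer $x$ of the $\ell_1$-norm
over $\FS$ satisfies $\|x-\alpha\|_1<T$.
\item[(b)] If \eqref{cond} holds with $\eps$ in place of $\Dy$, then every
solution $x$ of \eqref{lp} satisfies $\|x-\alpha\|_1<T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $w=x-\alpha$, and let $\eta=\Dy$ in case (a) and $\eta=\eps$ in case (b). In
both cases $\alpha$ is feasible, so $\|x\|_1\leq\|\alpha\|_1$. Moreover,
$\|Aw\|_\infty\leq2\eta$: in (a) because $x,\alpha\in\FS$, and in (b) because
$Aw=(Qx-q)-\dA x+\dy$.

By \eqref{gram}, the matrix $B=A$ satisfies the bounds in Result \ref{res:sep}
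with $\lambda=2-(\rho+\DA)^2$ and $\nu=\mu+\DA^2+2\DA\rho$, and its columns have
norm at most $\rho+\DA$. Here $\gamma=2-\rho^2+\mu-2k\nu$, so the hypothesis
says exactly that $\gamma T\geq4k\sqrt m\,(\rho+\DA\sqrt m)\,\eta$. In particular
$\gamma>0$. This excludes $m=1$, where $\nu\geq|A_1A_2|\geq\lambda$. By
\eqref{key},
\[
\gamma\|w\|_1\leq4k\sqrt m\,(\rho+\DA)\,\eta<\gamma T. \qedhere
\]
\end{proof}

\begin{remark}
Signs cost nothing. Given real $x$ and $\alpha$ with $\|x\|_1\leq\|\alpha\|_1$,
change the sign of the triple $(B_j,x_j,\alpha_j)$ where needed, so that
$\alpha\succeq0$ and $x_j\geq0$ off the support of $\alpha$. Then $w_j<0$ still
forces $\alpha_j>0$, and $\sum_hw_h\leq\|x\|_1-\|\alpha\|_1\leq0$. Thus
\eqref{key} holds with $u$ a signed sum of at most $k$ columns, and the bounds on
$\|u\|_2$ are unchanged. Consequently, both theorems hold whether or not
$x\succeq0$ is imposed in \eqref{lp} and in $\FS$. They also hold for signed
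$\alpha$, if $\one_n^Tx$ is replaced by $\|x\|_1$ in \eqref{lp}.
\end{remark}

\begin{remark}
The ingredients of Result \ref{res:sep} have precedents. Certifying $\ell_1$
recovery by a vector in $\R^m$ is the method of \cite{fuc04}, and inexact
certificates built from the columns appear in \cite{jud11}. For non-negative
signals, the description by supporting hyperplanes is developed in \cite{don05}.
The comparison of $\lambda-(k-1)\nu$ with $k\nu$ is the one used for
thresholding and greedy methods \cite[Chapter 5]{fou13}. The simplification here
comes from choosing $u$ according to the sign of the error, so that the margin
of separation multiplies $\|w\|_1$ directly. The factor $\DA\|\alpha\|_1$, the
residual estimate in Theorem \ref{th:orig}(b), and the order $\sqrt k$ already
occur in \cite[Theorem 1]{ros10}, for $\Dy=0$ and under a restricted eigenvalue
condition on $A$.
\end{remark}

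\section{Numerical results}\label{sec:nr}
We give three instances that can be checked by hand.

\emph{Setting 1: a counterexample to the original statement.} Let $m=4$, $n=5$,
$k=1$, and
\[
Q=A=\begin{pmatrix}\tfrac12I_4&\tfrac14\one_4\end{pmatrix},\quad
\alpha=(12,0,0,0,0)^T,\quad \dy=0,\quad \DA=\Dy=0.1,\quad T=1 .
\]
Then $\rho=\frac12$ and $\mu=\frac18$. Condition \eqref{side} reads
$0.72<1.625$, and \eqref{cond} reads $1\leq0.9375/0.515$. Both hold, but Result
\ref{res:false} gives $\|\xmin-\alpha\|_1\geq2>T$.

\emph{Setting 2: the term $2-\rho^2$ must be corrected too.} For any $k$, let
$v_1,\dots,v_{2k}\in\R^{2k-1}$ be the vertices of a regular simplex centered at
the origin, with $\|v_j\|_2=\frac12$. Take $\dy=0$ and
\[
Q=A=(v_1,\dots,v_k,-v_{k+1},\dots,-v_{2k}),
\]
so that $\rho^2=\sigma^2=(2k-1)\mu=\frac14$. Since $\sum_jv_j=0$, the indicator
vectors of $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$ produce the same data. Their
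$\ell_1$ distance is $2k$, so any estimate has error at least $k$ for one of
them, even if $A$ is known. Now let $T=k$ and $\DA,\Dy\to0$. Then \eqref{side}
eventually holds, and the right-hand side of \eqref{cond} tends to $7k-3>k$,
with either $\Dy$ or $\eps$. Hence replacing $\Dy$ by $\eps$ is not enough. The
example also shows that the strict inequality $(2k-1)\mu<\sigma^2$ cannot be
relaxed, as is known from \cite{cai10}.

\emph{Setting 3: the order of \eqref{bound} is optimal.} Let $m\geq16k^3$ be a
multiple of $k$, and split the rows into $k$ blocks of equal size. Let the
columns of $Q$ be the $k$ normalized indicator vectors of the blocks, followed
by the columns of $I_m$. Then $\rho=\sigma=1$, $\mu=\sqrt{k/m}$, and
$(2k-1)\mu<\frac12$, so the right-hand side of \eqref{bound} is less than
$10\eps\sqrt{mk}$. Let $\alpha$ be the indicator vector of $\{1,\dots,k\}$,
$\dA=\DA\one_m\one_n^T$, and $\dy=-\Dy\one_m$, with $\DA$ and $\Dy$ so small that
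$\eps\leq\sqrt{k/m}$. Then $q=(\sqrt{k/m}-\eps)\one_m$, and
$x=(1-\eps\sqrt{m/k})\alpha$ is feasible with zero residual. Therefore
\[
\|\xmin-\alpha\|_1\geq\|\alpha\|_1-\|x\|_1=\eps\sqrt{mk}.
\]

\section{Conclusions}\label{sec:con}
The robustness theorem of \cite{cer19} needs two corrections: the noise level
must include $\DA\|\alpha\|_1$, and the column norms must be bounded from below.
With these corrections, it follows by summing one inequality, which expresses
that a sum of at most $k$ columns separates the underestimated coordinates from
the rest. The resulting bound holds up to the sharp coherence threshold and has
the optimal order $\eps\sqrt{mk}$ away from it. In particular, it confirms the
qualitative conclusion of \cite{cer19}: for a fixed signal and incoherent
predictors, the error vanishes as the quantization is refined.

\end{document}
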